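# Superlinear convergence of the self-scaling BFGS method with deliberately inexact steps

Claude

*Autonomous unpublished manuscript*

Nocedal and Yuan (1993) showed that the search directions of the self-scaling BFGS method approach Newton's direction but may keep the wrong length. We ask whether the steplengths can repair this scaling, rather than compensate for it, and find that they can. Let the objective be uniformly convex, with a Hessian that is Lipschitz continuous at the solution. We shorten the unit trial step by an amount determined by the iteration number and the angle between consecutive directions, and replace a rejected trial step by a Wolfe step that is not too accurate. Then the scaling factors tend to one, the trial step is eventually always accepted, and convergence is Q-superlinear. The same holds almost surely for independent trial steps drawn uniformly from $(1-1/k,1)$. In a superlinear run whose relative line search errors stay above a nonincreasing sequence $\epsilon_k$ that decays subexponentially, the steplengths must tend to one if $\sum\epsilon_k=\infty$, and need not do so otherwise. An example shows that unit steps can all be accepted without giving Q-superlinear convergence. The positive results extend to all R-linearly convergent runs in the Oren–Luenberger class.

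*Key words:* Self-scaling, BFGS method, superlinear convergence, inexact line search.

## 1. Introduction

We consider self-scaling quasi-Newton methods for minimizing a smooth function $f$ on $\mathbb R^n$. Starting from a point $x_1$ and a symmetric positive definite matrix $B_1$, they set

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.1}$$

where $g_k=g(x_k)$ is the gradient. The steplength obeys the Wolfe conditions

$$f(x_k+\alpha_kd_k)\le f(x_k)+\delta_1\alpha_kg_k^Td_k,\qquad g(x_k+\alpha_kd_k)^Td_k\ge\delta_2g_k^Td_k, \tag{1.2}$$

with $0<\delta_1<\frac12$ and $\delta_1<\delta_2<1$. Writing $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the updates of Oren and Luenberger (1974) are

$$B_{k+1}=\gamma_k\left[B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\vartheta_k(s_k^TB_ks_k)v_kv_k^T\right]+\frac{y_ky_k^T}{y_k^Ts_k}, \tag{1.3}$$

where

$$v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k},\qquad 0\le\vartheta_k\le1,\qquad \phi_k:=\frac{y_k^Ts_k}{s_k^TB_ks_k}\le\gamma_k\le\frac{y_k^TB_k^{-1}y_k}{y_k^Ts_k}. \tag{1.4}$$

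The choice $\vartheta_k=0$, $\gamma_k=\phi_k$ is the self-scaling BFGS method. We measure the relative error of the line search by

$$e_k=\frac{g_{k+1}^Td_k}{g_k^Td_k}=1-\alpha_k\phi_k. \tag{1.5}$$

Thus the unit step is asymptotically correct when $\phi_k\to1$.

Nocedal and Yuan (1993) proved that the self-scaling BFGS method converges R-linearly and that its directions approach the Newton direction. They also exhibited a superlinear run in which $\phi_k$ tends to $\frac12$ and $2$ alternately. This led them to ask whether the correct steplength can be predicted. The best remedy they knew costs a second function evaluation at every iteration.

In this paper we turn the question around. The factor $\phi_{k+1}$ depends on $\alpha_k$. Can the steplengths be chosen so that $\phi_k\to1$, leaving nothing to predict?

They can, because asymptotically a badly scaled direction can only follow a nearly exact line search. We therefore make small errors on purpose. Let $\psi_1=0$, and for $k>1$ let $\psi_k\in[0,\pi/2]$ be the angle between the lines spanned by $d_k$ and $d_{k-1}$ in the inner product of $B_k$:

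$$\cos^2\psi_k=\frac{(g_k^Ts_{k-1})^2}{(y_{k-1}^Ts_{k-1})(-g_k^Td_k)}. \tag{1.6}$$

This formula involves only scalars that the line searches already require. We propose the trial steplength

$$\hat\alpha_k=1-\tau\max\{\sin\psi_k,\,1/k\},\qquad 0<\tau<1, \tag{1.7}$$

to be used as follows.

**Safeguarded line search.** Fix $0<\delta_3<\delta_2$. If the trial value $\hat\alpha_k$ satisfies (1.2), take $\alpha_k=\hat\alpha_k$. Otherwise take any $\alpha_k$ that satisfies (1.2) and $|e_k|\ge\delta_3$.

For convex $f$, any step with $\max\{\delta_1,\delta_3\}\le e_k\le\delta_2$ serves in the second case. Both $\tau$ and $\delta_3$ may be arbitrarily small, and the update is left unchanged.

Section 2 states our assumptions and relates line search errors to scaling. Under these assumptions, Section 3 proves that (1.7) gives Q-superlinear convergence with, eventually, one evaluation per iteration. Section 4 finds how large the errors need to be and treats random trial steps. Section 5 contains examples, and Section 6 discusses related work.

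## 2. Analysis of the scaling factors

We denote the Hessian of $f$ by $G$, and consider runs of (1.1)–(1.4) with $g_k\ne0$ for all $k$.

**Assumptions 2.1.** (1) $f$ is twice continuously differentiable. (2) The set $D=\{x:f(x)\le f(x_1)\}$ is convex, and $mI\preceq G(x)\preceq MI$ on $D$, with $m>0$. (3) $G$ is Lipschitz continuous at the minimizer $x_*$. (4) $\|x_k-x_*\|=O(\rho^k)$ for some $0<\rho<1$.

Theorem 3.1 of Nocedal and Yuan (1993) states that under (1)–(3) the self-scaling BFGS method, with any Wolfe steps and any positive definite $B_1$, satisfies $f(x_{k+1})-f(x_*)\le r^k(f(x_1)-f(x_*))$ for some $r<1$. *For that method, (4) is therefore automatic.* For the other members of the class we take it as a hypothesis.

The methods and the line search are affine invariant, so we assume that $x_*=0$ and $G(x_*)=I$. The letters $c$ and $C$ denote positive constants that may depend on the run but not on $k$, and $a\asymp b$ means $cb\le a\le Cb$. For a symmetric matrix $X$ we write $|X|=(X^2)^{1/2}$. Define

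$$\sigma_k=\rho^k,\qquad u_k=\frac{s_k}{\|s_k\|},\qquad q_k=u_k^TB_ku_k,\qquad \nu_k=u_k^T|B_k-q_kI|\,u_k+\sigma_k^{1/2}.$$

We have $y_k=\bar G_ks_k$, where the average Hessian $\bar G_k$ along the step is $I+O(\sigma_k)$. Since $B_{k+1}s_k=y_k$,

$$B_{k+1}u_k=u_k+O(\sigma_k). \tag{2.1}$$

Following Nocedal and Yuan, we remove the accumulated scaling by setting

$$\Gamma_k=\gamma_1\cdots\gamma_{k-1},\qquad A_k=B_k/\Gamma_k.$$

The boundedness in the next lemma rests on the eigenvalue inclusion of Oren and Luenberger. The summability of $\nu_k$ strengthens the summability of $u_k^T(B_k-q_kI)^2u_k$, which is what Nocedal and Yuan's trace argument gives.

**Lemma 2.1.** *Under Assumptions 2.1, the matrices $B_k$ and $B_k^{-1}$ are bounded, $\Gamma_k\asymp1$, the ordered eigenvalues of $A_k$ converge, and $\sum_k\nu_k<\infty$.*

**Proof.** Consider first one update with $y=s$. In an orthonormal basis whose first vector is $u$,

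$$B=\begin{bmatrix}q&w^T\\ w&N\end{bmatrix},\qquad \frac{B_+}{\gamma}=\begin{bmatrix}1/\gamma&0\\0&N-(1-\vartheta)ww^T/q\end{bmatrix}.$$

By (1.4), $1/(u^TB^{-1}u)\le1/\gamma\le q$. Also $N-ww^T/q$ is the inverse of a principal submatrix of $B^{-1}$. Hence

$$\lambda_{\min}(B)I\preceq B_+/\gamma\preceq\operatorname{diag}(q,N)=\tfrac12(B+RBR),\qquad R=I-2uu^T. \tag{2.2}$$

The general update reduces to this one under the transformation $s\mapsto\bar G_k^{1/2}s$, $y\mapsto\bar G_k^{-1/2}y$, $B\mapsto\bar G_k^{-1/2}B\bar G_k^{-1/2}$. Therefore

$$\lambda_{\min}(A_{k+1})\ge\frac{\lambda_{\min}(A_k)}{1+C\sigma_k},\qquad \lambda_{\max}(A_{k+1})\le(1+C\sigma_k)\lambda_{\max}(A_k),$$

so $A_k$ and $A_k^{-1}$ are bounded. The identity $\Gamma_{k+1}u_k^TA_{k+1}u_k=u_k^T\bar G_ku_k$ gives $\Gamma_k\asymp1$, and the bounds on $B_k$ follow.

Let $\hat A_k=\frac12(A_k+R_kA_kR_k)$, where $R_k=I-2u_ku_k^T$. Since $\bar G_k^{\pm1/2}=I+O(\sigma_k)$, (2.2) now gives $A_{k+1}\preceq\hat A_k+C\sigma_kI$. The sum $S_i$ of the $i$ largest eigenvalues is a monotone, convex and orthogonally invariant function of a symmetric matrix. Thus

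$$S_i(A_{k+1})-C\sigma_k\le S_i(\hat A_k)\le S_i(A_k).$$

It follows that $S_i(A_k)$ converges and that $\sum_k[S_i(A_k)-S_i(\hat A_k)]<\infty$. Taking differences in $i$, the ordered eigenvalues $\lambda_i(A_k)$ converge, and

$$\sum_k\sum_i|\lambda_i(A_k)-\lambda_i(\hat A_k)|<\infty. \tag{2.3}$$

Finally put $a=q_k/\Gamma_k$, $X=A_k-aI$ and $P=I-u_ku_k^T$, so that $\hat A_k-aI=PXP$. Splitting $X$ into its positive and negative parts and using the triangle inequality for the trace norm, we find

$$\operatorname{tr}|PXP|\le\operatorname{tr}(P|X|P)=\operatorname{tr}|X|-u_k^T|X|u_k.$$

Hence $u_k^T|X|u_k\le\sum_i|\lambda_i(A_k)-\lambda_i(\hat A_k)|$, and (2.3) completes the proof. □

We now describe a single iteration. Let

$$\bar y_k=\frac{y_k}{y_k^Tu_k},\qquad b_k=\frac{B_ku_k}{q_k},\qquad z_k=\bar y_k-b_k=\|s_k\|v_k,\qquad t_k=\|z_k\|,\qquad r_k=|e_k|+t_k.$$

Then

$$z_k^Tu_k=0,\qquad \bar y_k=u_k+O(\sigma_k),\qquad z_k=-(B_k-q_kI)u_k/q_k+O(\sigma_k), \tag{2.4}$$

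and consequently

$$t_k^2+\|(B_k-q_kI)u_k\|^2\le C\nu_k\to0. \tag{2.5}$$

The upper bound for $\gamma_k$ in (1.4) equals $\phi_k(1+q_kz_k^TB_k^{-1}z_k)$. Therefore

$$\phi_k=1/q_k+O(\sigma_k),\qquad \gamma_k=\phi_k+O(t_k^2), \tag{2.6}$$

$$B_{k+1}-\gamma_kB_k=q_k\left(\phi_k\bar y_k\bar y_k^T-\gamma_kb_kb_k^T+\gamma_k\vartheta_kz_kz_k^T\right)=O(t_k). \tag{2.7}$$

Adding $g_k=(g_k^Tu_k)b_k$ and $y_k=(g_k^Tu_k)(e_k-1)\bar y_k$ gives

$$g_{k+1}=(g_k^Tu_k)(e_k\bar y_k-z_k). \tag{2.8}$$

In the inner product of $B_{k+1}^{-1}$, the vectors $\bar y_k$ and $z_k$ are orthogonal, and $\psi_{k+1}$ is the angle between the lines spanned by $g_{k+1}$ and $\bar y_k$. Since $|g_k^Tu_k|\asymp\|g_k\|\asymp\|x_k\|$, we obtain

$$\sin\psi_{k+1}\asymp\frac{t_k}{r_k},\qquad \cos\psi_{k+1}\asymp\frac{|e_k|}{r_k},\qquad \frac{\|x_{k+1}\|}{\|x_k\|}\asymp r_k. \tag{2.9}$$

In particular $r_k$ is bounded, because $f$ decreases, and convergence is Q-superlinear if and only if $e_k\to0$.

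Next, $u_k$ differs from a bounded multiple of $u_{k-1}$ by $O(\sin\psi_k)$, and $|B_k-I|u_{k-1}=O(\sigma_k)$ by (2.1). Thus $u_k^T|B_k-I|u_k\le C(\sin^2\psi_k+\sigma_k)$. The left side is at least $|q_k-1|$, and $|B_k-q_kI|\preceq|B_k-I|+|q_k-1|I$. Hence

$$\nu_k+|\phi_k-1|\le C\left(\sin^2\psi_k+\sigma_k^{1/2}\right). \tag{2.10}$$

So a direction can be badly scaled only if it has turned away from the previous one. The following theorem shows that such a turn requires an accurate line search.

**Theorem 2.2.** *Under Assumptions 2.1,*

$$e_k^2\sin^4\psi_{k+1}\le C\nu_k(\nu_k+\nu_{k+1}), \tag{2.11}$$

$$|\phi_{k+1}-1|\cos^2\psi_{k+1}\le C\nu_{k+1}. \tag{2.12}$$

*Consequently*

$$\sum_k|e_k|\sin^2\psi_{k+1}<\infty,\qquad \sum_k|e_k|\,|\phi_{k+1}-1|<\infty. \tag{2.13}$$

**Proof.** We drop the subscript $k$ from $u,q,z,t,e,r,\bar y$ and $\sigma$, and put

$$E=B_k-qI,\qquad F=B_{k+1}-I,\qquad h=q_{k+1}-1,\qquad E'=F-hI.$$

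By (2.8), $p=e\bar y-z$ is parallel to $B_{k+1}u_{k+1}$. As $B_{k+1}$ commutes with $|E'|=|B_{k+1}-q_{k+1}I|$, we have $p^T|E'|p\le Cr^2\nu_{k+1}$.

Expanding $u$ in eigenvectors of $F$ shows that $\big\||E'|u-|h|u\big\|\le\|Fu\|=O(\sigma)$. By (2.4), therefore,

$$p^T|E'|p=e^2|h|+z^T|E'|z+O(\sigma r^2).$$

Since $\sigma\le C\nu_{k+1}$, this gives

$$e^2|h|+z^T|E'|z\le Cr^2\nu_{k+1}. \tag{2.14}$$

With (2.6) and (2.9) we obtain (2.12). Moreover $|F|\preceq|E'|+|h|I$, so (2.14) also gives

$$e^2\,z^T|F|z\le e^2z^T|E'|z+t^2e^2|h|\le Cr^4\nu_{k+1}. \tag{2.15}$$

We now bound $z^T|F|z$ from below. Let $K\ge1$ be a large constant. If $t\le K\nu_k$, then (2.11) holds, because $|e|\sin^2\psi_{k+1}\le Ct$ by (2.9). Suppose then that $t>K\nu_k$. In that case $\sigma\le t/K$ and $\sigma^2\le\nu_k^3\le t^3$. For large $K$, (2.4) and the Cauchy–Schwarz inequality give

$$t^4\le C(u^TE^2u)^2\le C(u^T|E|u)\,(Eu)^T|E|(Eu)\le C\nu_k\left(z^T|E|z+t^3\right).$$

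By (2.6) and (2.7), $F=E/q+O(t)$. The map $X\mapsto|X|$ is Lipschitz continuous on symmetric matrices in the Frobenius norm (see Bhatia, 1997). Hence

$$t^4\le C\nu_k\left(z^T|F|z+t^3\right),$$

with $C$ independent of $K$. Taking $K\ge2C$, we absorb the last term and get $t^4\le2C\nu_kz^T|F|z$. Together with (2.15) this yields $e^2t^4/r^4\le C\nu_k\nu_{k+1}$, and (2.11) follows from (2.9).

The two sums in (2.13) are finite by (2.11), (2.10) and Lemma 2.1. □

## 3. Superlinear convergence

We first record a standard fact about the acceptance of trial steps (compare Dennis and Moré, 1974).

**Lemma 3.1.** *Let Assumptions 2.1 hold. If $\phi_k\to1$ and $\hat\alpha_k\to1$ along a subsequence, then $\hat\alpha_k$ satisfies (1.2) for all large $k$ in that subsequence.*

**Proof.** We have $d_k\to0$ and $-g_k^Td_k=q_k\|d_k\|^2$, and $q_k\to1$ along the subsequence. By Taylor's theorem,

$$\frac{f(x_k+\hat\alpha_kd_k)-f(x_k)}{\hat\alpha_kg_k^Td_k}=1-\frac{\hat\alpha_k}{2q_k}+o(1)\to\frac12,\qquad \frac{g(x_k+\hat\alpha_kd_k)^Td_k}{g_k^Td_k}=1-\frac{\hat\alpha_k}{q_k}+o(1)\to0.$$

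Since $\delta_1<\frac12$ and $\delta_2>0$, the result follows. □

By (2.10), the scaling error is quadratic in $\sin\psi_k$, whereas the perturbation in (1.7) is linear. The two cannot cancel when $\psi_k$ is small, and by Theorem 2.2 the resulting error keeps the next angle small. This is the basis of our main result.

**Theorem 3.2.** *Let Assumptions 2.1 hold, where (4) may be omitted for the self-scaling BFGS method. Suppose that the safeguarded line search is used with the trial steps (1.7). Then $\phi_k\to1$, $\gamma_k\to1$, $\alpha_k\to1$, and the trial step is accepted for all large $k$. The convergence is Q-superlinear, and in fact*

$$\sum_{k=1}^\infty\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^4<\infty. \tag{3.1}$$

**Proof.** Let $\tau_k=1-\hat\alpha_k$. Since $\sigma_k^{1/2}=O(k^{-2})$, (2.10) gives

$$\nu_k+|\phi_k-1|\le C\tau_k^2. \tag{3.2}$$

Call the index $k$ *inexact* if $|e_k|\ge\min\{\delta_3,\frac12\}\tau_k$. Every index at which the trial step is rejected is inexact.

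There are infinitely many inexact indices. Otherwise, for all large $k$ the trial step would be accepted with $|e_k|<\tau_k/2$, and (1.5) would give

$$\gamma_k\ge\phi_k=\frac{1-e_k}{1-\tau_k}\ge1+\frac{\tau_k}2\ge1+\frac{\tau}{2k}.$$

This contradicts the boundedness of $\Gamma_k$.

Now let $k$ be inexact. By (3.2), $\nu_k\le Ce_k^2$, so (2.11) gives $\sin^4\psi_{k+1}\le C(\nu_k+\nu_{k+1})$. Thus

$$\tau_{k+1}^4\le C\left(\nu_k+\nu_{k+1}+k^{-4}\right). \tag{3.3}$$

If $k$ is large enough, (3.2) and (3.3) imply $|\phi_{k+1}-1|\le\tau_{k+1}/2$. Then either the next trial step is rejected, or

$$e_{k+1}=\tau_{k+1}+(1-\tau_{k+1})(1-\phi_{k+1})\ge\tau_{k+1}/2.$$

In both cases $k+1$ is inexact.

By induction all large indices are inexact, and (3.3) shows that $\sum\tau_k^4<\infty$. Hence $\hat\alpha_k\to1$, and $\phi_k,\gamma_k\to1$ by (3.2) and (2.6). By Lemma 3.1 the trial step is eventually always accepted. From then on $|e_k|\le C\tau_k$, while $t_k\le C\tau_k$ by (2.5) and (3.2). Now (3.1) follows from (2.9). □

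By the arithmetic–geometric mean inequality, (3.1) implies $\|x_{k+1}-x_*\|\le(C/k)^{k/4}\|x_1-x_*\|$.

## 4. How inexact must the line search be?

Theorem 2.2 shows that the errors immediately preceding badly scaled steps are summable. By itself this says little, since such steps might be very rare. We now show that a long interval between two of them requires an exponentially small error at its beginning.

**Lemma 4.1.** *Let Assumptions 2.1 hold. Suppose that $|e_k|^{1/k}\to1$, and that $e_k\to0$ along every subsequence on which $\phi_k\to1$. If $\phi_k$ does not converge to $1$, there are indices $k_1<k_2<\cdots$ such that*

$$\sum_j2^{k_{j+1}-k_j}|e_{k_j}|<\infty. \tag{4.1}$$

**Proof.** Let $\xi_1,\xi_2,\ldots$ be the finitely many distinct limits of the eigenvalues of $A_k$. Let $\xi_{i(k)}$ be the one nearest to $a_k=q_k/\Gamma_k$. By (2.5), $(A_k-a_kI)u_k\to0$, so $a_k-\xi_{i(k)}\to0$. By (2.1) and (2.6),

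$$A_{k+1}u_k=\Gamma_{k+1}^{-1}u_k+O(\sigma_k),\qquad \Gamma_{k+1}^{-1}=\frac{a_k}{q_k\gamma_k}=\xi_{i(k)}+o(1). \tag{4.2}$$

Therefore

$$\phi_k=\gamma_k+o(1)=\xi_{i(k-1)}/\xi_{i(k)}+o(1). \tag{4.3}$$

Since $\phi_k\not\to1$, there are infinitely many $k$ with $i(k+1)\ne i(k)$. Call them $k_1<k_2<\cdots$.

Fix a large $j$, and put $l=k_j$ and $l'=k_{j+1}$. Let $i$ be the common value of $i(k)$ for $l<k\le l'$. Let $Q_k$ be the spectral projector of $A_k$ for the eigenvalues whose limit is not $\xi_i$, and let $\omega_k=\|Q_ku_k\|$. The two groups of eigenvalues are separated by a fixed gap, so the constants below do not depend on $j$. By (2.5),

$$\omega_{l'}\le C\nu_{l'}^{1/2}. \tag{4.4}$$

At the beginning of the interval, (4.2) and $i(l)\ne i$ give $(I-Q_{l+1})u_l=O(\sigma_l)$. Using (2.1), (2.9) and $\sigma_l=o(|e_l|)$, we find

$$\omega_{l+1}\ge|u_l^Tu_{l+1}|-C\sigma_l\ge c\cos\psi_{l+1}-C\sigma_l\ge c\,|e_l|/r_l. \tag{4.5}$$

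In particular $\sigma_l=o(\omega_{l+1})$.

We next show that $\omega_k$ grows within the interval. Let $l<k<l'$. By (2.4),

$$\|Q_kz_k\|\ge c\omega_k-C\sigma_k,$$

and $Q_k\bar y_k$, $Q_kb_k$ and $Q_kz_k$ are all $O(\omega_k+\sigma_k)$. By (2.7), so is $Q_k(A_{k+1}-A_k)$.

If $A_kw=\lambda w$ and $A_{k+1}w'=\lambda'w'$, then $(\lambda'-\lambda)w^Tw'=w^T(A_{k+1}-A_k)w'$. Applying this with $w$ in the range of $Q_k$ and $w'$ in the kernel of $Q_{k+1}$ gives $Q_k(I-Q_{k+1})=O(\omega_k+\sigma_k)$. As $t_k\to0$, it follows that

$$\|Q_{k+1}z_k\|\ge\|Q_kz_k\|-\|Q_k(I-Q_{k+1})\|\,t_k\ge c\omega_k-C\sigma_k.$$

On the other hand, $Q_{k+1}\bar y_k=O(\sigma_k)$ by (2.4) and (4.2). The vector $u_{k+1}$ is parallel to $B_{k+1}^{-1}(e_k\bar y_k-z_k)$, and $Q_{k+1}$ commutes with $B_{k+1}$. Hence

$$\omega_{k+1}\ge(c\omega_k-C\sigma_k)/r_k. \tag{4.6}$$

At $k=l+1$ we use $r_k\le C$, which gives $\omega_{l+2}\ge c\omega_{l+1}$ if $l+2\le l'$. For $l+2\le k<l'$ we have $i(k)=i(k-1)$. By (4.3) and the hypothesis on $e_k$, the corresponding $r_k$ tend to zero uniformly as $j\to\infty$. Since $\sigma_k\le\sigma_l=o(\omega_{l+1})$, induction in (4.6) gives $\omega_{k+1}\ge2\omega_k$ for these $k$.

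In all cases, then, $\omega_{l'}\ge c\,2^{l'-l}\omega_{l+1}$. By (4.4) and (4.5),

$$2^{l'-l}|e_l|/r_l\le C\nu_{l'}^{1/2}.$$

The right side tends to zero, so eventually $|e_l|\le r_l/2$, and then $r_l\le2t_l\le C\nu_l^{1/2}$. Therefore $2^{l'-l}|e_l|\le C(\nu_l+\nu_{l'})$. Summing over $j$ proves (4.1). □

**Theorem 4.2.** *Let Assumptions 2.1 hold, and let $\{\epsilon_k\}$ be positive and nonincreasing, with $\epsilon_k^{1/k}\to1$ and $\sum\epsilon_k=\infty$. If the run converges Q-superlinearly and $|e_k|\ge\epsilon_k$ for all large $k$, then $\phi_k\to1$ and $\alpha_k\to1$.*

**Proof.** Superlinear convergence gives $e_k\to0$, so the hypotheses of Lemma 4.1 hold. If $\phi_k\not\to1$, then for large $J$,

$$\sum_{k\ge k_J}\epsilon_k\le\sum_{j\ge J}(k_{j+1}-k_j)|e_{k_j}|<\infty,$$

which is a contradiction. Finally, $\alpha_k=(1-e_k)/\phi_k\to1$. □

This suggests that perturbations of size $1/k$ are enough, even if they are chosen before the run begins. Randomness prevents them from cancelling the scaling error too often.

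**Theorem 4.3.** *Let Assumptions 2.1(1)–(3) hold. Use the safeguarded line search with $\hat\alpha_k=1-U_k/k$, where the $U_k$ are independent and uniform on $(0,1)$. Suppose that all choices at iteration $k$ are measurable functions of $U_1,\ldots,U_k$. Then the following holds almost surely for every nonterminating run satisfying (4), and hence for every nonterminating run of the self-scaling BFGS method: $\phi_k\to1$, the trial step is accepted for all large $k$, the convergence is Q-superlinear, and*

$$\|x_k-x_*\|\le k^{-(1-o(1))k}. \tag{4.7}$$

**Proof.** Put $e_k=1$ after any termination, and let $\kappa=M/m$. Let $\alpha_k^*$ be the exact steplength, which depends only on $U_1,\ldots,U_{k-1}$. We have

$$|g_{k+1}^Td_k|\ge m|\alpha_k-\alpha_k^*|\,\|d_k\|^2,\qquad |g_k^Td_k|\le M\alpha_k^*\|d_k\|^2,$$

so $|\alpha_k/\alpha_k^*-1|\le\kappa|e_k|$.

If $k|e_k|<\eta\le\min\{\delta_3,1/(2\kappa)\}$, then $\alpha_k=\hat\alpha_k$, $\alpha_k^*\le2$ and $|\hat\alpha_k-\alpha_k^*|\le2\kappa\eta/k$. This confines $U_k$ to an interval of length $4\kappa\eta$. Thus there is a nonrandom $C_0$ such that

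$$\mathbb P\left(k|e_k|<\eta\mid U_1,\ldots,U_{k-1}\right)\le C_0\eta\qquad\text{for all }\eta>0. \tag{4.8}$$

By the Borel–Cantelli lemma, almost surely $|e_k|\ge k^{-3}$ for large $k$. This gives the first hypothesis of Lemma 4.1. The second follows from Lemma 3.1 and (1.5).

Let $Y_k=\min_{l\le k}2^{k-l}\,l|e_l|$. By (4.8), $\mathbb P(Y_k<\eta)\le2C_0\eta$. On any event of probability $\pi_0>0$, the integral of $Y_k$ is therefore at least $\pi_0^2/(8C_0)$. So $\sum Y_k/k$ cannot be bounded on such an event, and it diverges almost surely.

If $\phi_k\not\to1$, however, then $Y_k/k\le2^{k-k_j}|e_{k_j}|$ for $k_j\le k<k_{j+1}$, and the series converges by (4.1). Hence $\phi_k\to1$ almost surely. By Lemma 3.1 the trial step is eventually accepted, so $e_k\to0$ and the convergence is Q-superlinear.

It remains to prove (4.7). By Kronecker's lemma, a set of integers with summable reciprocals has density zero. By Lemma 2.1 and (2.13), this applies to

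$$\{k:\nu_k>1/k\}\qquad\text{and}\qquad\{k:\psi_{k+1}>\pi/4,\ k|e_k|\ge\eta\}.$$

By (4.8) and the strong law for bounded martingale differences, $\{k:k|e_k|<\eta\}$ almost surely has upper density at most $C_0\eta$. Letting $\eta\to0$ through a sequence, we find that

$$\nu_k\le1/k,\qquad \psi_k\le\pi/4,\qquad \psi_{k+1}\le\pi/4$$

hold on a set of density one. For large $k$ in this set, (2.12) gives $|\phi_k-1|\le C/k$. Then $|e_k|\le C/k$ by (1.5), and $r_k\le C/k$ by (2.9). At all other indices $r_k\le C$. Multiplying these bounds proves (4.7). □

## 5. Examples

Both examples concern the self-scaling BFGS method in $\mathbb R^2$. Suppose that $g_k=x_k$. In a suitable orthonormal basis with first vector $-d_k/\|d_k\|$,

$$B_k=q\begin{bmatrix}1&t\\t&t^2+\mu\end{bmatrix},\qquad x_k=q\|d_k\|\begin{bmatrix}1\\t\end{bmatrix}. \tag{5.1}$$

Here $q=q_k$, $\mu=\det B_k/q^2$, and $t\ge0$ is the tangent of the angle between $-g_k$ and $d_k$.

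The first example adapts that of Nocedal and Yuan. It shows that the divergence condition in Theorem 4.2 is sharp.

**Theorem 5.1.** *Let $\lambda>1$, and let $\{\epsilon_k\}$ be positive, nonincreasing and summable. For $f(x)=\frac12\|x\|^2$ on $\mathbb R^2$, there is a Q-superlinear run of the self-scaling BFGS method, with Wolfe steps, such that $e_k\ge\epsilon_k$ for all large $k$, $\alpha_{2k}\to\lambda$ and $\alpha_{2k+1}\to1/\lambda$.*

**Proof.** In the basis of (5.1), the steplength $\alpha_k=(1-e_k)q_k$ makes $x_{k+1}$ parallel to $(e_k,t_k)$, and gives $B_{k+1}=\operatorname{diag}(1,\mu_k)$. Prescribe numbers $0<c_k\le1$ and take $e_k=c_kt_k/\mu_k$. Then $d_{k+1}$ is parallel to $(c_k,1)$, so

$$q_{k+1}=\frac{\mu_k+c_k^2}{1+c_k^2},\qquad \mu_{k+1}=\frac{\mu_k}{q_{k+1}^2},\qquad t_{k+1}=\frac{|\mu_k-1|\,c_k}{\mu_k+c_k^2}. \tag{5.2}$$

Start with $q_1=t_1=1$. Put $L=\log\lambda$ and $\ell_k=(-1)^{k-1}\log\mu_k$. By (5.2),

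$$|\ell_{k+1}-\ell_k|=2\left|\log(1+c_k^2)-\log(1+c_k^2/\mu_k)\right|\le2c_k^2\exp|\ell_k|.$$

Suppose that $2\lambda^2\sum c_k^2\le L/4$ and $\ell_1\in[L/2,3L/2]$. By induction $|\ell_k-\ell_1|\le L/4$, and $\ell_k$ converges uniformly in $\ell_1$. The intermediate value theorem provides an $\ell_1$ for which the limit is $L$.

For $k>1$, (5.2) now gives $e_k\asymp c_{k-1}c_k$, with constants depending only on $\lambda$. Choose $c_k=\min\{\eta,K\sqrt{\epsilon_k}\}$. If $K$ is large, then $e_k\ge\epsilon_k$ for all large $k$, whatever the value of $\eta\in(0,1]$.

Next take $\eta$ so small that the bound on $\sum c_k^2$ holds and $0<e_k\le\delta_2$ for all $k$. On a quadratic this ensures (1.2). Since $e_k,t_k\to0$, the convergence is Q-superlinear. The limits of $\alpha_k$ follow from (5.2). □

If $\lambda>\max\{1/(1-\delta_2),\,2/(1-\tau)\}$, then in this run every trial step in $[1-\tau,1]$ is eventually rejected. Thus the safeguard $|e_k|\ge\delta_3$ cannot simply be deleted from Theorem 3.2.

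The second example shows that $\tau$ cannot be set to zero. It differs from the example of Nocedal and Yuan in that the unit step is actually taken, and accepted, at every iteration.

**Theorem 5.2.** *There are a uniformly convex $f\in C^\infty(\mathbb R^2)$ with bounded Hessian, and starting data $x_1,B_1$, such that the self-scaling BFGS method with $\alpha_k=1$ satisfies (1.2) for every $k$, but does not converge Q-superlinearly.*

**Proof.** Fix $1<\lambda<\min\{\frac32,\,2(1-\delta_1),\,1/(1-\delta_2)\}$. We first construct iterates and gradients with

$$g_{2j-1}=x_{2j-1},\qquad g_{2j}=(1+\zeta_j)x_{2j},$$

and then fit a function to them.

Consider an odd iterate $x$ in the form (5.1), with $t>0$ small and $(q,\mu)$ near $(\lambda,1/\lambda)$ or $(1/\lambda,\lambda)$. By homogeneity we may compute with $x=(1,t)$. Primes denote the next two iterations, and $e=1-1/q$.

The unit step leads to $x'=(e,t)$. Assign to it the gradient $g'=(1+\zeta)x'$, where $\zeta=\omega t^2$ and $\omega$ ranges over a fixed bounded interval. Then $s=(-1/q,0)$ and $y=s+\zeta x'$, so (1.3) gives

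$$B'=\big(1-(q-1)\zeta\big)\operatorname{diag}(1,\mu)+O(t^3).$$

The next unit step and the resulting iterate are

$$s'=-(1+q\zeta)\,(e,\ t/\mu)+O(t^3),\qquad x''=\big(-(q-1)\omega t^2,\ (1-1/\mu)t\big)+O(t^3).$$

Put $\beta=1/(\mu e)$ and $\beta'=(q-1)\mu/(\mu-1)$. Then $s'$ is parallel to a unit vector $u=(1,\beta t)+O(t^2)$. Also $x''=(1-1/\mu)t\,w$, where $w=(-\beta'\omega t,1)+O(t^2)$.

Set $g''=x''$. Since $y'=s'+O(t^2)$ and $\|s'\|\asymp1$, the second update gives

$$B''=\mu I+(1-\mu)uu^T+O(t^2).$$

Consequently

$$\det[w,\ B''w]=(\mu-1)(\beta-\beta'\omega)\,t+O(t^2). \tag{5.3}$$

The parameters (5.1) at $x''$ satisfy

$$q''=\mu+O(t),\qquad \mu''=1/\mu+O(t),\qquad t''\asymp|\det[w,B''w]|.$$

If the interval for $\omega$ is wide enough and $t$ is small, (5.3) changes sign on that interval. We can therefore make $t''$ positive and as small as we wish, while $\|x''\|\asymp t\|x\|$ uniformly in $\omega$.

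Start with $\|x_1\|\le1$, $(q,\mu)=(\lambda,1/\lambda)$ and $t=\eta$ small. Repeat the construction, choosing the value of $t$ at $x_{2j+1}$ to be at most $2^{-j}\eta\|x_{2j+1}\|^j$. These values sum to $O(\eta)$, so $(q,\mu)$ always remains within $O(\eta)$ of one of the two pairs above. For small $\eta$, the radii $R_j=\|x_{2j}\|$ satisfy

$$c\|x_{2j-1}\|\le R_j\le\tfrac12\|x_{2j-1}\|,\qquad 0<\|x_{2j+1}\|\le\tfrac14R_j. \tag{5.4}$$

Moreover $\zeta_j=O(\eta^2)$, and $\zeta_j$ tends to zero faster than any power of $R_j$.

Take a smooth function $\chi$ supported in $(\frac12,\frac32)$ with $\chi(1)=1$, and define

$$f(x)=\int_0^{\|x\|}\Big(1+\sum_j\zeta_j\chi(r/R_j)\Big)r\,dr.$$

By (5.4), the terms of the sum have disjoint supports and $f$ has the prescribed gradients. The decay of $\zeta_j$ makes $f$ infinitely differentiable, including at the origin, and $G(x)=I+O(\eta^2)$ everywhere.

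For each unit step, the two ratios in the proof of Lemma 3.1 are $1-1/(2q_k)+O(\eta^2)$ and $1-1/q_k+O(\eta^2)$. Since $q_k$ is within $O(\eta)$ of $\lambda$, $1$ or $1/\lambda$, our choice of $\lambda$ ensures (1.2) for small $\eta$. By (5.4), $\|x_{2j}\|/\|x_{2j-1}\|$ is bounded away from zero. □

## 6. Final remarks

The usual response to the difficulties of self-scaling has been to change the scaling. Shanno and Phua (1978) scale only the initial matrix, and Contreras and Tapia (1993) scale selectively. The closest convergence result known to us is that of Al-Baali (1998), who obtains Q-superlinear convergence with inexact line searches by restricting the scaling factors. Theorems 3.2 and 4.3 keep the Oren–Luenberger factors at every iteration, and their convergence to one is a conclusion.

The steplength could also be predicted by carrying a second, unscaled BFGS matrix, using the analysis of Byrd and Nocedal (1989). That would compensate for bad scaling at twice the cost in matrix updates. Our trial steps remove it without estimating the curvature along $d_k$.

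Deliberate errors in the steplength have been used before: Raydan and Svaiter (2002) relax the steepest descent step at random to break its zigzag pattern. Fitting a smooth function to prescribed iterates, as in Theorem 5.2, is also a familiar device. A recent instance for BFGS is given by Liu, Li and Wen (2026).

Our results are asymptotic, and we make no claim about numerical performance. The rate (4.7) has the same leading order as the bound $(C/k)^k$ proved by Jin, Jiang and Mokhtari (2024) for standard BFGS with Wolfe steps, but it lacks their explicit constants. The rate we prove for the deterministic rule is weaker. We do not know whether faster rates can be guaranteed by rules of this kind, or whether the failure in Theorem 5.2 can occur on a quadratic function.

## References

M. Al-Baali, "Global and superlinear convergence of a restricted class of self-scaling methods with inexact line searches, for convex functions," *Computational Optimization and Applications* 9 (1998) 191–203.

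R. Bhatia, *Matrix Analysis* (Springer, New York, 1997).

R.H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

M. Contreras and R.A. Tapia, "Sizing the BFGS and DFP updates: numerical study," *Journal of Optimization Theory and Applications* 78 (1993) 93–108.

J.E. Dennis and J.J. Moré, "A characterization of superlinear convergence and its application to quasi-Newton methods," *Mathematics of Computation* 28 (1974) 549–560.

Q. Jin, R. Jiang and A. Mokhtari, "Non-asymptotic global convergence analysis of BFGS with the Armijo–Wolfe line search," *Advances in Neural Information Processing Systems* 37 (2024), arXiv:2404.16731.

B. Liu, C. Li and Z. Wen, "The minimum Q-order of BFGS with exact line search is one," arXiv:2609.00596 (2026).

J. Nocedal and Y. Yuan, "Analysis of a self-scaling quasi-Newton method," *Mathematical Programming* 61 (1993) 19–37.

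S.S. Oren and D.G. Luenberger, "Self-scaling variable metric (SSVM) algorithms, part I: Criteria and sufficient conditions for scaling a class of algorithms," *Management Science* 20 (1974) 845–862.

M. Raydan and B.F. Svaiter, "Relaxed steepest descent and Cauchy–Barzilai–Borwein method," *Computational Optimization and Applications* 21 (2002) 155–167.

D.F. Shanno and K.H. Phua, "Matrix conditioning and nonlinear optimization," *Mathematical Programming* 14 (1978) 149–160.
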